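# Adaptive confidence intervals from inhomogeneous data, at almost every sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a given sample size, an honest confidence interval for a regression function at a point cannot adapt to unknown smoothness. We determine how many sample sizes a single signal can spoil. The noise is Gaussian. The design is unknown, has regularly varying mass of index $b>0$ at the point, and satisfies a non-degeneracy condition. The local Hölder exponent $s$ lies in a known range $[s_0,s_1]$. We construct an interval whose length, in probability, has the minimax order over every Hölder ball of a given radius, for all large $n$ and with no logarithmic loss. For every Hölder signal, without self-similarity, it has the nominal coverage at all large $n$ outside a set $E$ with
$$\sum_{n\in E}\frac1{n\log n}\le\log\frac{\gamma(s_1)}{\gamma(s)}+\varepsilon,\qquad \gamma(s)=\frac{s}{2s+b}.$$
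In particular $E$, which depends on the signal, has logarithmic density zero. The constant is optimal. The same upper bound holds in any i.i.d. model with values in a separable metric space, for any nested family of classes with uniform polynomial rates.

**Mathematics Subject Classification.** 62G15, 62G08.

**Keywords.** Adaptive inference, confidence sets, inhomogeneous data, random design.

## 1. Introduction

### 1.1. The model

The data are i.i.d. pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$ with
$$Y_i=f(X_i)+\xi_i,\qquad 1\le i\le n. \tag{1.1}$$
The $\xi_i$ are $N(0,\sigma^2)$ and independent of the design, and $\sigma$ is known. The law $\mu$ of the $X_i$ is unknown, and it may be very sparse or very concentrated near a given point $x_0$. We look for a confidence interval for $f(x_0)$ whose length adapts both to the local amount of data and to the smoothness of $f$.

### 1.2. Motivations

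Gaïffas [11] constructs an estimator with both adaptation properties, and shows that it must pay the logarithmic factor discovered by Lepski [15]. Its accuracy is described by an oracle quantity that depends on $f$, so the statistician cannot report it.

Reporting the accuracy costs much more than attaining it. By the theorem of Low [16], an interval that is honest over a rough class has the length of that class even at $f=0$. See also Cai and Low [6], Robins and van der Vaart [21] and Armstrong and Kolesár [1]. The loss is a power of $n$.

Several ways around this obstruction are known.

- One may exclude signals through self-similarity or related conditions: Picard and Tribouley [19], Giné and Nickl [13], Szabó *et al.* [22], Patschkowski and Rohde [18]. Bull [5] proves that a restriction of this kind is necessary for bands.
- One may cover only most points, as in Cai *et al.* [7], or a surrogate of $f$, as in Genovese and Wasserman [12].
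- For separated smoothness levels, Hoffmann and Nickl [14] obtain asymptotic coverage at each fixed signal.

We keep every signal, the target $f(x_0)$ and a continuum of smoothness levels. Our starting point is that the unfavourable signal in [16], as in the proof of Proposition 2 of [11], changes with $n$. We therefore ask how large the set of sample sizes spoiled by *one* signal must be. The appropriate measure turns out to be
$$\nu(E):=\sum_{n\in E,\ n\ge2}\frac1{n\log n}.$$
The integers have infinite $\nu$-measure. If $\nu(E)<\infty$, Kronecker's lemma gives $\sum_{n\in E,\,n\le N}1/n=o(\log N)$, that is, $E$ has logarithmic density zero.

Under the assumptions of Section 3, we show that the spoiled set can be given finite $\nu$-measure, uniformly over each Hölder ball, and we find the best bound. To our knowledge both facts are new, even for a uniform design. Fixed-signal and cumulative assessments of *estimators* appear in Brown *et al.* [4] and van Erven *et al.* [9].

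### 1.3. Organisation of the paper

Section 2 defines the interval. Section 3 gives the upper bounds, for regression in Theorem 1 and for general models in Theorem 2. Section 4 contains the lower bounds. The proofs are in Section 5, and two classical facts are collected in the appendix.

## 2. Construction of the adaptive procedure

We fix an integer $K\ge0$, exponents $0<s_0<s_1\le K+1$, a radius $L>0$ and a level $\alpha\in(0,1/3)$. Let $I_h$ be the closed ball with centre $x_0$ and radius $h$, and let $V_K$ be the space of polynomials of degree at most $K$. We use two disjoint subsamples of size $n':=\lfloor n/2\rfloor$.

### 2.1. Local polynomial estimates

Put $h_j:=e^{-j}$ for $j\ge0$. In the first subsample, let $N_j$ be the number of design points in $I_{h_j}$. Let
$$Z_j=\sum_i a_{j,i}Y_i$$
be the value at $x_0$ of the least squares fit in $V_K$ to these points. Define $Z_j'$ in the same way from the second subsample. Bias and variance for smoothness $s$ are balanced at the level
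$$\widehat J(s):=\min\{j\ge 0:\ Lh_j^s\le\sigma N_j^{-1/2}\}.$$
We only use the levels $j\le j_n:=\widehat J(s_0/2)$, and we set
$$\widehat\lambda:=\max_{j\le j_n}N_j^{1/2}\|a_j\|_2 .$$
If one of the fits at these levels is not unique, the procedure returns $\mathbb R$.

### 2.2. Selection of the bandwidth

Let $z:=(2\log(12/\alpha))^{1/2}$. An exponent $s\in[s_0,s_1]$ is *accepted* if
$$|Z_j-Z_{j-1}|\le2\widehat\lambda\Big(Lh_{j-1}^s+z\big(1+|j-\widehat J(s)|\big)\sigma N_j^{-1/2}\Big)\quad\text{for all }1\le j\le j_n. \tag{2.1}$$
If no exponent is accepted, we return $\mathbb R$. Otherwise, let $\widehat J$ be the smallest value of $\widehat J(s)$ over the accepted $s$, and put
$$\widehat C_n:=\Big[Z'_{\widehat J}-D\widehat\lambda\sigma N_{\widehat J}^{-1/2},\ Z'_{\widehat J}+D\widehat\lambda\sigma N_{\widehat J}^{-1/2}\Big], \tag{2.2}$$
where $D$ is a constant.

The comparisons (2.1) are of Lepski type. As in Donoho [8], the data can refute smoothness but cannot confirm it, and the rule trusts the largest smoothness not yet refuted. Roughly speaking, the accuracy announced at time $n$ is wrong only if it has to be withdrawn later. Each withdrawal lowers the announced exponent, and the total decrease is bounded.

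## 3. Assessment of the procedure: upper bounds

### 3.1. The local amount of data

We make two assumptions on the design.

**(D1)** The function $h\mapsto\mu(I_h)$ is positive, and for some $b>0$ we have $\mu(I_{yh})/\mu(I_h)\to y^b$ as $h\to0$, for every $y>0$.

**(D2)** There is $\Lambda<\infty$ such that $\sup_{I_h}P^2\le\Lambda\,\mu(I_h)^{-1}\int_{I_h}P^2\,d\mu$ for all $P\in V_K$ and $0<h\le1$.

The procedure uses neither $b$ nor $\Lambda$. Condition (D2) is automatic for $K=0$. Both conditions hold with $b=d$ for a density that is continuous and positive at $x_0$. They hold with $b=1+\beta$ for the densities of [11], which vary regularly at $x_0$ with index $\beta>-1$ (see the appendix).

### 3.2. Function class

As in [11], let $\operatorname{osc}f(I):=\inf_{P\in V_K}\sup_I|f-P|$. We consider the classes of measurable functions
$$H(s,L):=\{f:\ \operatorname{osc}f(I_h)\le Lh^s\text{ for all }0<h\le1\}.$$
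The minimax rate for known $s$ (see Gaïffas [10] for $d=1$) is
$$r_n(s):=\inf_{0<h\le1}\max\Big\{Lh^s,\frac{\sigma}{\sqrt{n\mu(I_h)}}\Big\}=n^{-\gamma(s)+o(1)},\qquad\gamma(s):=\frac s{2s+b}.$$
Comparing $0$ with a multiple of $\mathbf 1_{I_h}$ shows that an honest interval over $H(s,L)$ cannot have length of smaller order, even when $s$ and $\mu$ are known.

### 3.3. Adaptive upper bound

The set of sample sizes spoiled by $f$ is
$$E(f):=\big\{n:\ \mathbb P_f\{f(x_0)\in\widehat C_n\}<1-\alpha\big\}.$$

**Theorem 1.** *For every $\varepsilon>0$ there is $D=D(\alpha,\varepsilon,s_0,s_1)$ with the following property. Let $\mu$ satisfy* (D1) *and* (D2)*, and let $L'>0$. Then there are $C$ and $n_0$ such that, for every $s\in[s_0,s_1]$:*

(a) *for all $n\ge n_0$,*
$$\inf_{f\in H(s,L)}\mathbb P_f\big\{|\widehat C_n|\le Cr_n(s)\big\}\ge1-\alpha;$$

(b)
$$\sup_{f\in H(s,L')}\nu\big(E(f)\cap[n_0,\infty)\big)\le\log\frac{\gamma(s_1)}{\gamma(s)}+\varepsilon .$$

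**Remark.** The length bound has no exceptional set and no logarithmic factor. The coverage bound holds for every radius $L'$, whether or not it exceeds the tuning constant $L$.

**Remark.** The set $E(f)$ is deterministic but depends on $f$, and the statistician does not know whether the current $n$ belongs to it. Theorem 1 does not give honesty at a prescribed $n$, which is impossible by [16].

### 3.4. Explicit examples

The range $[N^c,N]$ has $\nu$-measure $\log(1/c)+o(1)$. So, up to $\varepsilon$, all the failures from $n_0$ to infinity weigh no more than the single range
$$N^{\gamma(s)/\gamma(s_1)}\le n\le N .$$
Take $d=1$, $s=1$, $s_1=2$ and a design density proportional to $|x-x_0|^\beta$. Then $\gamma(s)/\gamma(s_1)=(5+\beta)/(6+2\beta)$. This equals $5/6$ for a uniform design. It tends to $1/2$ when the data become scarce ($\beta\to\infty$), and to $1$ when they accumulate at $x_0$ ($\beta\to-1$).

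### 3.5. General models and losses

Let the observations now be i.i.d. with law $P$ on an arbitrary space, and let $\theta(P)$ take values in a separable metric space $(\Theta,\varrho)$. Let $(\mathcal P_\gamma)_{\gamma_0\le\gamma\le\gamma_1}$, with $\gamma_0>0$, be models that decrease as $\gamma$ increases. Let $\delta_n\in(0,1]$ be non-increasing and regularly varying with index $-1$, for instance $1/n$ or $(1+\log n)/n$.

We assume that there is $A<\infty$ such that, for each $\gamma$ and $n$, some estimator $T$, which may depend on $\gamma$, satisfies
$$\sup_{P\in\mathcal P_\gamma}P^{\otimes n}\{\varrho(T,\theta(P))>A\delta_n^\gamma\}\le1/20. \tag{3.1}$$

**Theorem 2.** *Assume* (3.1)*. For every $\varepsilon>0$ there are confidence sets $C_n$ and constants $C,n_0$ such that, for every $\gamma\in[\gamma_0,\gamma_1]$ and $P\in\mathcal P_\gamma$:*

(a) $P^{\otimes n}\{\operatorname{diam}C_n\le C\delta_n^\gamma\}\ge1-\alpha$ *for all $n\ge n_0$;*

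(b) $\nu\big\{n\ge n_0:\ P^{\otimes n}\{\theta(P)\in C_n\}<1-\alpha\big\}\le\log(\gamma_1/\gamma)+\varepsilon$.

**Example.** Take nested Hölder balls of fixed radius with $s\in[s_0,s_1]$, the supremum norm, and $\delta_n=(1+\log n)/n$. In density estimation, the usual kernel bounds give (3.1). Theorem 2 then yields adaptive confidence bands that are valid for every density in these balls, outside a set of sample sizes of logarithmic density zero.

**Remark.** Nesting is automatic when a single adaptive estimator is available with a uniform constant $A$. One takes for $\mathcal P_\gamma$ the set of laws at which it satisfies the bound in (3.1) for all $n$.

The construction compares estimators computed on subsamples. Bertail *et al.* [2] use subsampling to learn an exact rate, assuming a limit distribution. Here only the upper bound (3.1) is assumed.

## 4. Optimality of the procedure

### 4.1. Payment for adaptive inference

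We return to model (1.1). We say that a sequence of intervals $(C_n)$ *has exponent $\gamma'$ at $f$* if, for every $\eta>0$,
$$\mathbb P_f\{|C_n|\le n^{-\gamma'+\eta}\}\ge1-\alpha\quad\text{for all large }n .$$
The interval (2.2) has exponent $\gamma(s)$ at every $f\in H(s,L)$. In the lower bounds the intervals may depend on $\mu$, and we count only gross failures:
$$F(f):=\big\{n:\ \mathbb P_f\{f(x_0)\in C_n\}\le1/2\big\}.$$

### 4.2. Lower bounds

**Theorem 3.** *Assume* (D1)*, let $s\in[s_0,s_1)$, and let $(C_n)$ be any sequence of intervals.*

(a) *If $(C_n)$ has exponent $\gamma(s_1)$ at $f=0$, then for every $n_0$,*
$$\sup_{f\in H(s,L)}\nu\big(F(f)\cap[n_0,\infty)\big)\ge\log\frac{\gamma(s_1)}{\gamma(s)}.$$

(b) *If it has exponent $\gamma(s')$ at every element of $H(s',L)$, for every $s'\in(s,s_1]$, then $F(f)$ is infinite for some $f\in H(s,L)$.*

(c) *If it has exponent $\gamma(s_1)$ at every element of $\bigcup_{L'>0}H(s_1,L')$, then $F(f)$ has positive upper logarithmic density for some $f\in H(s,L)$.*

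By (a), the constant in Theorem 1 is optimal, even among procedures that know the design and give up a factor $n^{o(1)}$ in length. Since $n_0$ is arbitrary, the weight $1/(n\log n)$ cannot be replaced by one of larger order. Taking a uniform design shows that the constant in Theorem 2 cannot be improved in general.

By (b), the exceptional set cannot be made finite. By (c), the radius in the length guarantee has to be bounded.

## 5. Proofs

### 5.1. Preparatory results and proof of Theorem 1

Both upper bounds use a form of the rising sun lemma of Riesz [20], proved in the appendix.

**Lemma 1.** *Let $\mathcal T$ be $[t_0,\infty)$ with the measure $dt/t$, or the set of its integers with the weights $\log(1+1/t)$, where $t_0\ge1$. Let $g$ be non-increasing on $\mathcal T$, with total decrease $V<\infty$, and let $c>0$. Then each of the sets*
$$\{t:\ \exists t'>t,\ g(t)-g(t')>c\log(t'/t)\},\qquad\{t:\ \exists t'<t,\ g(t')-g(t)>c\log(t/t')\}$$
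*has measure at most $V/c$.*

In this subsection, $c$ and $c_1$ depend only on $\alpha,\varepsilon,s_0,s_1$, and $c$ may change from line to line. The meaning of "large" may depend on all fixed parameters and on $\mu$, but not on $f$ or its exponent. We put $t:=\log n'$.

Let $w$ be the piecewise linear function on $[0,\infty)$ with $w(j)=\log\big(\sigma^2/(L^2\mu(I_{h_j}))\big)$ at the integers. It is non-decreasing, and its slope tends to $b$ by (D1). Put
$$v(\tau,x):=Le^{(w(x)-\tau)/2},$$
so that $v(t,j)=\sigma(n'\mu(I_{h_j}))^{-1/2}$. For large $\tau$ and $s\in[s_0/2,s_1]$, define $J=J(\tau,s)$ by $2sJ+w(J)=\tau$. Then
$$v(\tau,J)=Le^{-sJ},\qquad\partial_\tau J=\frac1{2s+w'(J)},\qquad\partial_sJ=-\frac{2J}{2s+w'(J)}, \tag{5.1}$$
the derivatives being taken where $J$ is not an integer. Moreover $J\sim\tau/(2s+b)$ uniformly in $s$, so $J\le\tau/s$ for large $\tau$. The product $sJ=(\tau-w(J))/2$ is non-decreasing in $s$ and $\frac12$-Lipschitz in $\tau$.

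Let $\phi_j$ be a vector of polynomials forming an orthonormal basis of $V_K$ in $L^2(\mu(\cdot\mid I_{h_j}))$. By (D2), $|\phi_j|^2\le\Lambda$ on $I_{h_j}$. Put $\lambda:=\sup_j|\phi_j(x_0)|\in[1,\sqrt\Lambda]$. Let $P_j$ be the projection of $f$ on $V_K$ in this space, and set
$$\theta_j:=P_j(x_0),\qquad\Delta_j:=\theta_j-\theta_{j-1}.$$
For every $P\in V_K$ we have $|\theta_j-P(x_0)|\le\lambda\sup_{I_{h_j}}|f-P|$. Hence, for Hölder $f$,
$$|\Delta_j|\le2\lambda\operatorname{osc}f(I_{h_{j-1}}),\qquad\theta_j\to f(x_0). \tag{5.2}$$
Similarly, given the design, $Z_j-Z_{j-1}$ is Gaussian. Its mean is at most $2\widehat\lambda\operatorname{osc}f(I_{h_{j-1}})$ in absolute value, and its standard deviation is at most $2\widehat\lambda\sigma N_j^{-1/2}$.

For a real number $J^\circ$, let $\mathcal N(J^\circ)$ be the event that, for all $1\le j\le j_n$, the centred part of $Z_j-Z_{j-1}$ is at most $2\widehat\lambda z(1+|j-J^\circ|)\sigma N_j^{-1/2}$ in absolute value. Given the design, its complement has probability at most
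$$2\sum_{k\ge1}e^{-z^2k^2/2}\le\alpha/4. \tag{5.3}$$

The next lemma, proved after the theorem, controls the design. We write $\mathfrak X$ for the sigma-field generated by the design.

**Lemma 2.** *Let $j^*:=\lfloor J(t,s_0/2)\rfloor+2$. There is an event $\mathcal D\in\mathfrak X$, whose probability tends to one uniformly over $f\in H(s_0,L\vee L')$, on which the following holds in both subsamples, uniformly in $j\le j^*$. The fits are unique, $N_j\sim n'\mu(I_{h_j})$, $N_j^{1/2}\|a_j\|_2\sim|\phi_j(x_0)|$, and*
$$|\mathbb E(Z_j\mid\mathfrak X)-\theta_j|\le v(t,j)+Lh_j^{s_1}. \tag{5.4}$$

On $\mathcal D$ we therefore have $\widehat\lambda\sim\lambda$ and, for large $n$,
$$J(t,s)-1\le\widehat J(s)\le J(t,s)+2\qquad(s_0/2\le s\le s_1). \tag{5.5}$$

**Proof of Theorem 1(a).** If $f\in H(s,L)$, then $s$ is accepted on $\mathcal D\cap\mathcal N(\widehat J(s))$, so $\widehat J\le\widehat J(s)$. By Lemma 2 and (5.5), the length is then at most a constant times $v(t,J(t,s)+2)$. This is of order $r_n(s)$, uniformly in $s$, because $w$ has bounded slope. The claim follows from (5.3). □

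**Proof of Theorem 1(b).** Let $f\in H(s^*,L')$ with $s^*\in[s_0,s_1]$. Let $\eta<\min(1,s_0/4)$ be a positive number, to be fixed in Step 3.

*Step 1: plausible exponents.* Put $A_0:=10e^{s_1}$. Call $s\in[s_0/2,s_1]$ *plausible at time $\tau$* if
$$|\Delta_j|\le A_0\lambda\Big(Lh_j^s+\big(1+(j-J(\tau,s))_+\big)v(\tau,j)\Big)\quad\text{for all }j\ge1. \tag{5.6}$$
This notion is deterministic. The plausible exponents form a closed set, which shrinks as $\tau$ grows. Let $\bar s(\tau)$ be its maximum, when it is non-empty.

Choose $j_0$ with $L'h_{j_0}^\eta\le L$. Choose $t_0$ so large that $J(t_0,s_1)\ge j_0$, and that $v(t_0,j)\le(e^\eta-1)Lh_j^{s_1}$ for $j<j_0$. Then
$$s\ge s_0\text{ plausible at }t_0\quad\Longrightarrow\quad\min(s,s^*)-\eta\text{ plausible at all later times}. \tag{5.7}$$
Indeed, for $j\ge j_0$ the required bound follows from (5.2). For $1\le j<j_0$, it follows from $|\Delta_j|\le A_0\lambda e^\eta Lh_j^s\le A_0\lambda Lh_j^{s-\eta}$.

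*Step 2: an accepted exponent was plausible shortly before.* Fix $J^\circ\in[0,2t/s_0]$ and work on $\mathcal D\cap\mathcal N(J^\circ)$. Let $s$ be accepted, and put $x:=|J(t,s)-J^\circ|$. We claim that, for large $n$,
$$s\text{ is plausible at time }t-u,\qquad u:=c_1+4\log(1+x). \tag{5.8}$$
Note that $u=O(\log t)$. For $j\le j_n$, relations (2.1), (5.4) and (5.5) give
$$|\Delta_j|\le5\lambda\Big(e^{s_1}Lh_j^s+z\big(4+x+2|j-J(t,s)|\big)v(t,j)\Big).$$
Let $J':=J(t-u,s)$, so that $0\le J(t,s)-J'\le u/(2s_0)$. Choose $c_1$ so that
$$z(1+1/s_0)(4+x+u/s_0)e^{-u/2}\le1\quad\text{for all }x\ge0 .$$
The second term in the bracket is then at most
$$(1+1/s_0)^{-1}(1+|j-J'|)\,v(t-u,j).$$
For $j\ge J'$ this gives (5.6). For $j<J'$ we have $v(t-u,j)\le Lh_j^se^{-s_0(J'-j)}$. The term is then at most $Lh_j^s$, and (5.6) follows again.

If $j>j_n$, then $j\ge J(t,s_0/2)$ by (5.5). For large $n$, (5.2) gives $|\Delta_j|\le\lambda Lh_j^{s_0/2}\le\lambda v(t-u,j)$. This proves (5.8).

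Suppose that no $s\ge s_0$ is plausible at $t_0$. Then (5.8), with $J^\circ=0$, shows that $\widehat C_n=\mathbb R$ with probability at least $1-\alpha$ for all large $n$, and (b) holds. We exclude this case from now on. By (5.7), $\bar s$ is then defined on $[t_0,\infty)$ and is at least $3s_0/4$.

*Step 3: good times.* Define the increasing function
$$G(s):=\log\frac{s-\eta}{2s+b}+\eta s ,$$
and put $M:=s_1/\eta$. Call $\tau\ge t_0$ *good* if
$$G(\bar s(\tau))-G(\bar s(\tau'))\le(1-\eta)\log(\tau'/\tau)\quad\text{for all }\tau'>\tau, \tag{5.9}$$
$$\bar s(\tau')-\bar s(\tau)\le M\log(\tau/\tau')\quad\text{for all }\tau'\in[t_0,\tau). \tag{5.10}$$
We have $G'\le1+2/s_0$ on $[3s_0/4,s_1]$. By (5.7) and Lemma 1, the times that are not good have $d\tau/\tau$-measure at most
$$\frac{G(s_1)-G(s^*)+\eta(1+2/s_0)}{1-\eta}+\eta\ \le\ \log\frac{\gamma(s_1)}{\gamma(s^*)}+\varepsilon . \tag{5.11}$$
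The last inequality fixes $\eta$. Since $\gamma(s_1)/\gamma(s^*)\le s_1/s_0$, the choice depends only on $\varepsilon,s_0,s_1$.

Call $n$ good if $(\log\frac{n-1}3,\log\frac n3]$ contains a good time. These intervals are disjoint, and each has measure at least $1/(n\log n)$. So the large $n$ that are not good have $\nu$-measure bounded by (5.11).

It remains to prove coverage at a large good $n$. Fix a corresponding good time $\tau\in[t-1,t]$, and write
$$\bar s:=\bar s(\tau),\qquad J^\circ:=J(\tau,\bar s),\qquad R:=Le^{-\bar sJ^\circ}.$$

*Step 4: the bias at a good time.* Let $\psi(\tau',s):=\log((s-\eta)J(\tau',s))$. If $t_0$ was chosen large enough, (5.1) gives $\partial_{\tau'}\psi\ge(1-\eta)/\tau'$ and $\partial_s\psi\le G'(s)$.

Put $\bar J(\tau'):=J(\tau',\bar s(\tau'))$, which increases to infinity. By (5.9),
$$(\bar s(\tau')-\eta)\bar J(\tau')\ge(\bar s-\eta)J^\circ\qquad(\tau'\ge\tau). \tag{5.12}$$
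Fix an integer $j\ge J^\circ$ and let $\tau_j:=\sup\{\tau'\ge\tau:\bar J(\tau')\le j\}$.

If $\tau'\ge\tau$ and $\bar J(\tau')\le j$, then $Lh_j^{\bar s(\tau')}\le v(\tau',j)$, and (5.6) gives
$$|\Delta_j|\le A_0\lambda(2+j-J^\circ)\,v(\tau',j).$$
If $\tau'>\tau_j$, then $j<\bar J(\tau')$, and (5.1) and (5.12) give
$$v(\tau',j)e^{\eta j}\le L\exp\big(-(\bar s(\tau')-\eta)\bar J(\tau')\big)\le Re^{\eta J^\circ}.$$
Since $v(\cdot,j)$ is continuous, both bounds hold at $\tau_j$. Hence
$$|\Delta_j|\le A_0\lambda(2+j-J^\circ)e^{-\eta(j-J^\circ)}R\qquad(j\ge J^\circ). \tag{5.13}$$
For the coarser levels, (5.6) at time $\tau$ gives
$$|\Delta_j|\le2A_0\lambda e^{s_1(J^\circ-j)}R\qquad(j<J^\circ). \tag{5.14}$$

*Step 5: the selected level.* We show that on $\mathcal D\cap\mathcal N(J^\circ)$ every accepted $s$ satisfies
$$J(t,s)\ge J^\circ-c,\qquad sJ(t,s)\le\bar sJ^\circ+c. \tag{5.15}$$
For $s\le\bar s$, this follows from the properties of $J$ listed after (5.1).

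Let $s>\bar s$, and take $x$ and $u$ as in Step 2. By (5.8), $s\le\bar s(t-u)$, which forces $t-u<\tau$. Then (5.10) gives $s-\bar s\le2Mu/t$. By (5.1),
$$x\le\frac1{s_0}+\frac{4t}{s_0^2}(s-\bar s)\le\frac1{s_0}+\frac{8M}{s_0^2}\big(c_1+4\log(1+x)\big).$$
Thus $x\le c$ and $u\le c$. Finally,
$$sJ(t,s)\le\bar sJ(t,\bar s)+(s-\bar s)J(t,\bar s)\le\bar sJ^\circ+\tfrac12+4Mu/s_0 ,$$
which proves (5.15).

*Step 6: conclusion.* We may assume that some exponent is accepted, since otherwise $\widehat C_n=\mathbb R$. Let $s$ be an accepted exponent with $\widehat J=\widehat J(s)$. By (5.5) and (5.15),
$$\widehat J\ge J^\circ-c,\qquad R\le cLh_{\widehat J}^s\le c\sigma N_{\widehat J}^{-1/2}.$$
By (5.2), (5.13) and (5.14),
$$|\theta_{\widehat J}-f(x_0)|\le\sum_{j>\widehat J}|\Delta_j|\le c\lambda R\le c\widehat\lambda\sigma N_{\widehat J}^{-1/2}.$$
The noise in the second subsample is independent of $\widehat J$ and of the design. Also $Lh_{\widehat J}^{s_1}\le\sigma N_{\widehat J}^{-1/2}$. So Lemma 2 gives $|Z'_{\widehat J}-\theta_{\widehat J}|\le c\widehat\lambda\sigma N_{\widehat J}^{-1/2}$ on $\mathcal D$, outside an event of probability at most $\alpha/4$.

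Take for $D$ the sum of the last two constants. The interval then misses $f(x_0)$ with probability at most $\alpha/2+o(1)$, which is at most $\alpha$ for large $n$. □

**Proof of Lemma 2.** Let $\kappa_j:=n'\mu(I_{h_j})$. By (5.1), $\min_{j\le j^*}\kappa_j$ grows like a positive power of $n$. With sums taken over the points of one subsample lying in $I_{h_j}$, put
$$\Gamma_j:=\sum\phi_j(X_i)\phi_j(X_i)^\top,\qquad S_j:=\sum\phi_j(X_i)(f-P_j)(X_i).$$
Their means are $\kappa_j\mathrm{Id}$ and $0$. The norm of $f-P_j$ in $L^2(\mu(\cdot\mid I_{h_j}))$ is at most $\operatorname{osc}f(I_{h_j})$. By Chebyshev's inequality, outside an event of probability $O(t^{-2})$,
$$|N_j-\kappa_j|\vee\|\Gamma_j-\kappa_j\mathrm{Id}\|\le t\sqrt{\kappa_j},\qquad|S_j|\le t\sqrt{\kappa_j}\operatorname{osc}f(I_{h_j}).$$
Let $\mathcal D$ be the event that these bounds hold at the $O(t)$ levels $j\le j^*$ in both subsamples. The first assertions follow from $\|a_j\|_2^2=\phi_j(x_0)^\top\Gamma_j^{-1}\phi_j(x_0)$. Moreover,
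$$|\mathbb E(Z_j\mid\mathfrak X)-\theta_j|=|\phi_j(x_0)^\top\Gamma_j^{-1}S_j|\le2\lambda t(L\vee L')h_j^{s_0}\kappa_j^{-1/2}.$$
For $j\ge\sqrt t$ and large $n$, this is at most $\sigma\kappa_j^{-1/2}=v(t,j)$. For $j<\sqrt t$ it is at most $n^{-1/2+o(1)}$, which is smaller than $Lh_j^{s_1}$. □

### 5.2. Proof of Theorem 2

We rescale $\varrho$ so that $A=1$. Fix a small $\eta<\min(1,\gamma_0)$, and put
$$M:=2\gamma_1(1+2\gamma_1/\eta),\qquad M':=\gamma_1/\eta .$$
For integers $t\ge1$, let $m_t:=\min\{m:\delta_m\le e^{-t}\}$. By regular variation, $m_{t+1}/m_t\to e$.

*Step 1: faulty cells.* For integers $0\le k\le\gamma_1t$, let $T_{t,k}$ be the estimator in (3.1) for the sample size $m_t$ and the exponent $\max(k/t,\gamma_0)$. By nesting,
$$P\in\mathcal P_\gamma,\ k\le\gamma t\quad\Longrightarrow\quad\mathbb P\{\varrho(T_{t,k},\theta(P))>e^{-k}\}\le1/20. \tag{5.16}$$
For $k+1\le\gamma_1t$, let $q_{t,k}$ be the probability of the event
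$$\max_{k'\in\{k,k+1\}}\varrho(T_{t,k},T_{t+1,k'})>2e^{-k}, \tag{5.17}$$
where the samples of sizes $m_t$ and $m_{t+1}$ are independent. Call the cell $(t,k)$ *faulty* if $q_{t,k}>1/4$. For $\gamma'\in[\gamma_0,\gamma_1]$, put
$$W(t,\gamma'):=\{(t',k):\ 1\le t'\le t,\ k\ge0,\ 0<\gamma't'-k-1<M(t-t'+1)\}.$$
This set increases with $t$. Let $\bar\gamma_t$ be the largest $\gamma'$ such that $W(t,\gamma')$ contains no faulty cell. The maximum exists because the inequalities involving $\gamma'$ are strict.

Fix $P\in\mathcal P_\gamma$. By (5.16), all cells of $W(t,\gamma)$ have $q\le3/20$. Thus $\bar\gamma_t$ is non-increasing and lies in $[\gamma,\gamma_1]$.

*Step 2: the confidence set.* Let $B$ be a large integer, and let $t=t(n)$ be the largest integer with $4Bm_{t+1}\le n$. For each cell $(t',k)$ with $t'\le t$, cut the first half of the sample into blocks of size $2m_{t'+1}$. *Flag* the cell if (5.17) occurs in more than one fifth of the blocks.

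By Hoeffding's inequality, each of the following has probability at most $\exp(-cB2^{t-t'})$, where $c>0$ does not depend on $B$: that a given faulty cell is not flagged, and that a given cell with $q\le3/20$ is flagged.

Let $\widehat\gamma$ be the largest $\gamma'$ such that $W(t,\gamma')$ contains no flagged cell. If there is none, put $C_n:=\Theta$. Otherwise, let $\widehat k:=\lfloor\widehat\gamma t\rfloor-2$, and compute $B$ independent copies of $T_{t,\widehat k}$ from the second half of the sample. Let $C_n$ be the set of points lying within $C_\eta e^{-\widehat k}$ of more than half of these copies, where
$$C_\eta:=2+6\sum_{i\ge0}e^{-\lfloor\eta i/2\rfloor}.$$
This majority device goes back to Nemirovski and Yudin [17].

Two majorities intersect, so $\operatorname{diam}C_n\le2C_\eta e^{-\widehat k}$. Moreover $\widehat\gamma\ge\gamma$ outside an event of probability at most
$$\sum_{u\ge0}(M(u+1)+1)e^{-cB2^u},$$
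which is at most $\alpha$ for large $B$. Since $e^{-t(n)}=O(\delta_n)$, part (a) follows.

*Step 3: good times.* Call $t$ good if
$$\bar\gamma_{t'}t'\ge\bar\gamma_tt+\eta(t'-t)\quad\text{for all }t'>t, \tag{5.18}$$
$$\bar\gamma_{t'}-\bar\gamma_t\le M'\log(t/t')\quad\text{for all }t'<t. \tag{5.19}$$
Apply Lemma 1 to $\log(\bar\gamma_t-\eta)$ and to $\bar\gamma_t$. The times that are not good have total weight at most
$$\log\frac{\gamma_1-\eta}{\gamma-\eta}+\eta .$$
Also $\nu\{n:t(n)=t\}\sim\log(1+1/t)$. For small $\eta$ and large $n_0$, it therefore suffices to prove coverage when $t=t(n)$ is good.

*Step 4: the selected exponent is not too large.* Let $\mathcal A$ be the event that every faulty cell $(t',k)$ with $t'\le t$ and
$$|k+1-\bar\gamma_tt'|\le(M+2M')(t-t'+1) \tag{5.20}$$
is flagged. A union bound as in Step 2 gives $\mathbb P(\mathcal A)\ge1-\alpha/2$ for large $B$.

Take $\gamma'\in(\bar\gamma_t,\gamma_1]$, and let $u\le t-1$ be the largest integer with $\gamma'>\bar\gamma_{t-u}$. Then
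$$(\gamma'-\bar\gamma_t)t\le2M'(u+1).$$
This follows from (5.19) when $u+1\le t/2$, and from $\gamma'\le M'$ otherwise.

The set $W(t-u,\gamma')\subset W(t,\gamma')$ contains a faulty cell $(t',k)$. Since $t-t'\ge u$, this cell satisfies (5.20), so it is flagged on $\mathcal A$. Hence, on $\mathcal A$, either $C_n=\Theta$ or $\widehat\gamma\le\bar\gamma_t$.

*Step 5: a path without faults.* Fix an integer $k_0$ with $0\le k_0\le\bar\gamma_tt-2$. Put $t_i:=t+i$ and $k_i:=k_0+\lfloor\eta i/2\rfloor$ for $i\ge0$. We claim that no cell $(t_i,k_i)$ is faulty. Set
$$y:=\bar\gamma_tt+\eta i-k_i-1\ge1+\eta i/2,\qquad x:=\bar\gamma_tt_i-k_i-1 .$$
Then $y\le x\le y(1+2\gamma_1/\eta)$, so $u:=\lfloor x/M\rfloor$ satisfies $\gamma_1u\le y/2$. For $\gamma':=\bar\gamma_{t_i+u}$, inequality (5.18) gives
$$0<y-\gamma_1u\le\gamma't_i-k_i-1\le x<M(u+1).$$
So the cell belongs to $W(t_i+u,\bar\gamma_{t_i+u})$, which proves the claim.

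*Step 6: conclusion.* Let the $U_i$ be independent, with $U_i$ distributed as $T_{t_i,k_i}$. Since $k_{i+1}\in\{k_i,k_i+1\}$, Step 5 gives
$$\mathbb P\{\varrho(U_i,U_{i+1})\le2e^{-k_i}\}\ge3/4 .$$
By Fubini's theorem there are points $z_i$ with $\mathbb P\{\varrho(U_i,z_i)\le2e^{-k_i}\}\ge3/4$. Three events of probability at least $3/4$ intersect, so $\varrho(z_i,z_{i+1})\le6e^{-k_i}$.

For large $i$ we have $k_i\le\gamma t_i$, and (5.16) gives $\varrho(z_i,\theta(P))\le3e^{-k_i}\to0$. Summing along the path,
$$\mathbb P\{\varrho(T_{t,k_0},\theta(P))\le C_\eta e^{-k_0}\}\ge3/4 .$$
On $\mathcal A$, unless $C_n=\Theta$, this applies to $k_0=\widehat k$ conditionally on the first half of the sample. By Hoeffding's inequality, $C_n$ misses $\theta(P)$ with probability at most $\alpha/2+e^{-B/8}\le\alpha$. □

### 5.3. Preparatory result and proof of Theorem 3

The next lemma applies the perturbation argument of [16] to a whole range of sample sizes at once.

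**Lemma 3.** *Let $(C_n)$ have exponent $\gamma'$ at $f_0$. Let $s\in(0,s_1]$, $\gamma(s)/\gamma'<c<1$ and $\kappa>0$. For every large $N$ there is a smooth, compactly supported $p\in H(s,\kappa)$ with $\|p\|_\infty\le\kappa$ such that*
$$\mathbb P_{f_0+p}\big\{\operatorname{dist}\big((f_0+p)(x_0),C_n\big)\le1/N\big\}\le2/5$$
*for all $n\in[N^c,N]$ outside a set of $\nu$-measure $o(1)$, as $N\to\infty$.*

**Proof.** Let $g$ be smooth and supported in the unit ball, with $0\le g\le1$ and $g(0)=1$. Put $g_h:=g((\cdot-x_0)/h)$. By Taylor's formula there is $C_g\ge1$ with
$$\operatorname{osc}g_h(I_r)\le C_g\min\{1,(r/h)^{K+1}\}\le C_g(r/h)^s .$$
Choose $\eta>0$ with $\gamma(s)+(s+1)\eta\le\min\{1,c(\gamma'-\eta)\}$. Put
$$h:=N^{-1/(2s+b)-\eta},\qquad\Delta:=\kappa h^s/C_g,\qquad p_a:=a\Delta g_h\quad(0\le a\le1).$$
Then $p_a\in H(s,\kappa)$ and $\|p_a\|_\infty\le\kappa$. For $n\le N$, the Kullback divergence between the samples under $f_0$ and $f_0+p_a$ is at most $N\Delta^2\mu(I_h)/(2\sigma^2)$, which tends to zero by (D1).

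Let $\pi_n(a)$ be the probability under $f_0$ that both $|C_n|\le n^{-\gamma'+\eta}$ and $\operatorname{dist}(f_0(x_0)+a\Delta,C_n)\le1/N$. For $n\in[N^c,N]$,
$$\int_0^1\pi_n(a)\,da\le\frac{n^{-\gamma'+\eta}+2/N}\Delta=O(N^{-\eta}).$$
This range of $n$ has bounded $\nu$-measure. So for some $a$, the sum of $\pi_n(a)/(n\log n)$ over the range is $O(N^{-\eta})$. By Markov's inequality, $\pi_n(a)\le N^{-\eta/2}$ outside a set of $\nu$-measure $o(1)$.

For the remaining $n$ and $p=p_a$, Pinsker's inequality bounds the probability in the statement by $\alpha+o(1)\le2/5$. □

**Proof of Theorem 3.** For (a), apply Lemma 3 with $f_0=0$, $\kappa=L$ and $\gamma'=\gamma(s_1)$. Let $N\to\infty$, and then let $c$ decrease to $\gamma(s)/\gamma(s_1)$.

For (b) and (c), start from $f_0=0$ and $N_0=1$. At stage $k\ge1$, apply Lemma 3 at $f_{k-1}$ with radius $\kappa_k:=2^{-k}\min(L,1/N_{k-1})$ and with a smoothness $s^{(k)}\ge s$ specified below. Take $N_k\ge25/\sigma^2$ so large that the range in the lemma lies beyond $N_{k-1}$, and that the excluded set carries less than half of its $\nu$-measure. Let $p_k$ be the resulting perturbation, and put $f_k:=f_{k-1}+p_k$.

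The uniform limit $f$ of the $f_k$ belongs to $H(s,L)$, and $\|f-f_k\|_\infty\le1/N_k$. For $n\le N_k$, the samples under $f$ and $f_k$ are within total variation distance $1/(2\sigma\sqrt{N_k})\le1/10$. Hence every sample size supplied by the lemma at stage $k$ belongs to $F(f)$.

For (b), choose $s_1=s^{(0)}>s^{(1)}>\dots>s$. Then $f_{k-1}\in H(s^{(k-1)},L)$, so the lemma applies with $\gamma'=\gamma(s^{(k-1)})$. Every stage contributes to $F(f)$, which is therefore infinite.

For (c), choose $s^{(k)}=s$. Each $f_{k-1}$ is smooth, so it lies in some $H(s_1,L')$. The lemma applies with $\gamma'=\gamma(s_1)$ and the same $c$ at every stage. Consequently,
$$\sum_{n\in F(f),\ n\le N_k}\frac1n\ \ge\ \Big(\frac c2\log\frac1c-o(1)\Big)\log N_k ,$$
which proves (c). □

## Appendix A. Two classical facts

**Proof of Lemma 1.** Consider the first set in the continuous case. We discard the countably many discontinuities of $g$. What remains is relatively open among the continuity points, hence measurable. Let $\mathcal K$ be a compact subset of it.

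A point $t'$ that witnesses the inequality for $t\in\mathcal K$ also does so in a neighbourhood of $t$. By compactness, the witnesses can be chosen with $t'-t$ bounded away from zero.

Start at the leftmost point $t_1$ of $\mathcal K$, with witness $t_1'$. Continue from the leftmost point of $\mathcal K\cap[t_1',\infty)$, and so on. This covers $\mathcal K$ by finitely many disjoint intervals $[t_i,t_i')$, and
$$c\sum_i\log(t_i'/t_i)\le\sum_i\big(g(t_i)-g(t_i')\big)\le V .$$
For the second set, proceed from right to left. In the discrete case, apply the same argument to finite subsets. The weights of $[t,t')$ and of $(t,t']$ are both at most $\log(t'/t)$. □

**Regularly varying densities.** Let $d=1$, and suppose that the design density is symmetric near $x_0$ and regularly varying there with index $\beta>-1$. Karamata's theorem [3] gives (D1) with $b=1+\beta$.

It also shows that the moments of $(X-x_0)/h$, given $X\in I_h$, converge to those of the density proportional to $|x|^\beta$ on $[-1,1]$. The limiting moment matrix is positive definite, which gives (D2) for $h$ below some $h_0$. For $h_0\le h\le1$, (D2) follows from the equivalence of norms on $V_K$.
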